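# Asymptotic Optimality of Nonstationary Iterated Tikhonov Denoising for Random Images under Wide Out-of-Focus Blur

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the least error that $n$ steps of a deblurring method can reach in the limit of a wide out-of-focus blur. The image is any centered, square integrable, translation-equivariant function of i.i.d. variables on $\mathbb Z^2$. The blur is the pixel-averaged disk of radius $L$, the noise is white Gaussian with standard deviation $\sigma L^{-3/2}$, and $L\to\infty$ with $n$ fixed. The competing methods are all fixed-size compositions of uniformly bounded convolutions and uniformly Lipschitz pointwise maps with at most $n$ successive $L$-dependent convolutions. We prove that the least limiting mean squared error is given by a recursion for denoising problems, and that it is approached by nonstationary iterated Tikhonov steps alternated with denoising. The optimal parameters depend on the frequency and are nondecreasing in $n$. For Bernoulli–Gaussian images and $\sigma\le1$, the least error has exact order $\sigma^{2-2^{1-n}}$. For independent log-concave framelet coefficients of finite Fisher information on a suitable Gaussian background, it converges to the limiting Bayes risk at a geometric rate independent of $\sigma$.

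## 1 Introduction

Image deblurring asks for an image $u$ given the data

$$g=Au+e, \tag{1}$$

where $A$ is a known convolution and $e$ is white Gaussian noise. Write $u=D^Tf$ with a tight-frame synthesis operator $D^T$, and let $K=AD^T$. Huang, Donatelli and Chan [12] proposed the nonstationary iterated Tikhonov thresholding algorithm (NITTA)

$$f^n=\mathbf S_\mu\big(f^{n-1}+K^*(KK^*+\alpha_nI)^{-1}(g-Kf^{n-1})\big), \tag{2}$$

where $\mathbf S_\mu$ is soft thresholding. They also proposed a nonstationary version (NMLBA) of the modified linearized Bregman algorithm [3]. Following [11], they let $\alpha_n$ decrease geometrically. They identified the limits in case of convergence, and observed that a few dozen steps nearly match the best hand-tuned stationary method. Jin and Lu [14] proved convergence and regularization theorems for a related Bregman method.

These results leave three questions open. Which sequence $\alpha_n$ is best? Would another preconditioner, or another iteration, do better in the same number of steps? How far is the result from the best possible restoration?

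We study these questions for stationary random images and the disk blur of [12, Example 5.2], as the radius tends to infinity. Our results are as follows.

1. Among all fixed-size methods built from bounded convolutions and Lipschitz maps, the least limiting error at depth $n$ is a number $R_n$ given by the recursion (8) below. The convolution kernels may be arbitrarily wide, so the class includes (2), NMLBA and convolutional networks. The value $R_n$ is approached by $n$ iterated Tikhonov steps alternated with denoising, with *nondecreasing* parameters (Theorem 5).
2. For Bernoulli–Gaussian images, $R_n$ has order $\sigma^{2-2^{1-n}}$, where $\sigma\le1$ is the scaled noise level. Thus each step improves the exponent (Theorem 13).
3. For the log-concave framelet images of Assumption 1, which include Laplace coefficients, $R_n$ converges geometrically to the limiting Bayes risk. For these images no estimator of any kind is asymptotically better (Theorem 14).

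The form of the optimal iteration is not new. With parameters independent of the frequency it is orthogonal, or vector, approximate message passing [16, 22]. Its error is known exactly for rotationally invariant random matrices, also with nonseparable denoisers [9]. A version with colored effective noise was studied empirically for random Fourier sampling in [17]. Optimality among iterative methods was proved for Gaussian matrices in [4, 19] and for rotationally invariant spiked models in [6]. Our lower bound uses their idea of orthogonalization.

The closest results for deterministic matrices are [7, 10]. They concern $N\times N$ matrices with off-diagonal entries of size $N^{-1/2+o(1)}$, and entrywise nonlinearities. A blurring matrix is banded, and both its entries and the pixels of an image are strongly dependent, so these results do not apply. The Bayes risk was found in [15] for rotationally invariant matrices with a narrow range of singular values and i.i.d. signals, and its universality was left open there.

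Our main tool is a limit theorem for arbitrary bounded sequences of convolutions (Theorem 9). It needs no randomness in the operators and no rate of decay of their entries.

Section 2 describes the model. Section 3 introduces the iteration and states the main theorem. We prove the limit theorem in Section 4 and the main theorem in Section 5. Section 6 treats sparse and framelet images, and Section 7 contains concluding remarks.

## 2 The Deblurring Model

### 2.1 Images and methods

Pixels are indexed by $x\in\mathbb Z^2$ and frequencies by $\omega\in\mathbb T^2=[-\pi,\pi]^2$, with $\int d\omega=1$. Let $\xi_0,\xi_1,\dots$ be independent standard white Gaussian noises on $\mathbb Z^2$, called *seeds*. A *field* is a real square integrable process $X(x)$ obtained by applying one measurable function to the seeds translated by $x$. We put $\|X\|^2=\mathbb EX(0)^2$.

By the Wiener chaos expansion, centered fields have spectral densities:

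$$\mathbb EX(x)Y(0)=\int e^{ix\cdot\omega}S_{X,Y}\,d\omega,\qquad S_X=S_{X,X}.$$

All multipliers satisfy $m(-\omega)=\overline{m(\omega)}$. The convolution $mX$ is defined when $\int|m|^2S_X<\infty$. Relations between functions of $\omega$ hold almost everywhere.

The noise is $e=\xi_0$, and the image $u$ is any centered field depending only on $\xi_1$. This covers every square integrable translation-equivariant function of i.i.d. variables, after its mean is removed. The remaining seeds are *auxiliary*. We scale (1) so that the noise has variance one. Then $A=A_L$ has a real, even, bounded symbol $a_L$, for $L=1,2,\dots$.

A *filter* is a sequence $\psi=(\psi_L)$ of multipliers with $\sup_L\|\psi_L\|_\infty<\infty$. We write $T_\psi X=\psi_L(X-\mathbb EX)$. We call $\psi$ a *data filter* if $\psi a=(\psi_La_L)$ is also a filter, so that it has bounded gain on both the noise and the image.

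**Definition 1** *A method is a finite list of operations, the same list for all $L$. Each operation produces one of the following fields:*

(i) *an auxiliary seed;*

(ii) *$T_\psi g=T_{\psi a}u+T_\psi e$, where $\psi$ is a data filter;*

(iii) *$T_\psi X$, where $\psi$ is a filter and $X$ is an earlier field;*

(iv) *$\Phi_L(X^1(x),\dots,X^k(x))$, where the $X^j$ are earlier fields, and both $|\Phi_L(0)|$ and the Lipschitz constant of $\Phi_L$ are bounded in $L$.*

*Operations* (ii)*, and operations* (iii) *whose filter depends on $L$, are called wide. The depth is the largest number of wide operations along a chain of dependence. The last field is the output.*

The action of a convolution on the mean can be restored by (iv). Framelet transforms, thresholding and Lipschitz denoisers with a fixed window do not add to the depth. Hence $n$ steps of NITTA or NMLBA have depth $n$, provided that the scaled parameters $\alpha_1,\dots,\alpha_n$ stay bounded away from zero.

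### 2.2 Out-of-focus blur

Suppose that $|a_L|\le B$ for an even function $B(\omega)<\infty$. A function $\psi(\omega,a)$ on $\{|a|\le B(\omega)\}$ is *regular* if it is bounded, Borel in $\omega$ and continuous in $a$.

**Definition 2** *The family $(a_L)$ is dispersive if there is a measurable family of probability measures $\nu_\omega=\nu_{-\omega}$ on $[-B(\omega),B(\omega)]$ with the following properties. With $\langle\psi\rangle(\omega)=\int\psi(\omega,a)\,\nu_\omega(da)$, every regular $\psi$ satisfies*

$$\sup_{x\in\mathbb Z^2}\Big|\int\big(\psi(\omega,a_L(\omega))-\langle\psi\rangle(\omega)\big)e^{ix\cdot\omega}d\omega\Big|\to0\qquad(L\to\infty), \tag{3}$$

*and $\operatorname{ess\,inf}_\omega\langle a^2/(1+a^2)\rangle>0$.*

Let $k_L(x)$ be the fraction of the disk of radius $L$ about the origin that lies in the pixel $x+[-\frac12,\frac12]^2$. Its transfer function has size $L^{-3/2}$ at a typical frequency. We therefore take the noise level $\sigma L^{-3/2}$, with $\sigma>0$ fixed. We call $a_L=\sigma^{-1}L^{3/2}\hat k_L$ the *disk family*. For $m\in\mathbb Z^2$ put

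$$\omega^m=\omega+2\pi m,\qquad b_m(\omega)=\frac{\sqrt{8/\pi}}{\sigma|\omega^m|^{3/2}}\prod_{i=1}^2\frac{\sin(\omega^m_i/2)}{\omega^m_i/2}. \tag{4}$$

The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants. We have $b_0\asymp\sigma^{-1}|\omega|^{-3/2}$. Moreover, $|b_m|/b_0\lesssim\prod_i(1+|m_i|)^{-7/4}$, which is summable in $m$.

**Lemma 3** *The disk family is dispersive with $B=Cb_0$. The measure $\nu_\omega$ is the law of $\sum_mb_m(\omega)\cos\vartheta_m$, where the $\vartheta_m$ are independent uniform angles. On $[-\frac14,\frac14]$, the density of $a/b_0$ under $\nu_\omega$ lies between two positive absolute constants.*

Proof: Poisson summation gives

$$a_L(\omega)=\sum_mb_m(\omega)\sqrt{\pi L|\omega^m|/2}\;J_1(L|\omega^m|).$$

The function $\sqrt{\pi r/2}\,J_1(r)$ is bounded and equals $\cos(r-3\pi/4)+o(1)$ as $r\to\infty$. This gives the bound $B$. By dominated convergence, we may replace $\psi(\omega,a_L)$ in (3) by

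$$\Psi(\omega,\vartheta)=\psi\Big(\omega,\sum_mb_m\cos\vartheta_m\Big)\quad\text{at}\quad\vartheta_m=L|\omega^m|-3\pi/4 .$$

For each $\omega\ne0$, $\Psi$ is continuous on the infinite torus. Its Fejér means in finitely many angles converge to it uniformly in $\vartheta$ and boundedly in $\omega$, and their constant term is $\langle\psi\rangle$. It thus suffices to show that

$$\sup_x\Big|\int\beta(\omega)e^{i(L\varphi(\omega)+x\cdot\omega)}d\omega\Big|\to0,\qquad\varphi=\sum_mj_m|\omega^m|,$$

where $\beta\in L^1$ and the $j_m$ are finitely many integers, not all zero.

The function $\partial_1^2\varphi$ is real analytic on the plane minus a finite set, and is unbounded near one of the removed points. So it is nonzero almost everywhere. Approximate $\beta$ in $L^1$ by step functions on closed rectangles on which $\varphi$ is smooth and $\partial_1^2\varphi\ne0$. On each rectangle van der Corput's lemma gives $O(L^{-1/2})$, uniformly in $x$. This proves (3).

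Write $a/b_0=\cos\vartheta_0+Y$. By the summable bound above, $|Y|\le\frac12$ with probability bounded below. This gives the lower bound on the density, and hence the last condition of Definition 2.

For small $|\omega|$ we always have $|Y|\le\frac12$, which gives the upper bound. Otherwise some $|\omega_i|$ is bounded below. Then so are the ratios $|b_m|/b_0$ for $m=0$ and its two neighbors in direction $i$. The characteristic function of $a/b_0$ is therefore $O(|t|^{-3/2})$, and its density is bounded. □

## 3 Iterated Tikhonov with Denoising

### 3.1 The denoising step

Let $\tau>0$ be an even integrable function. Let $N$ be a centered stationary Gaussian field, independent of $u$, with $S_N=\tau$. Put

$$z=u+N,\qquad\hat u=\mathbb E[u\mid z],\qquad s=S_{u-\hat u},\qquad v=\frac{s\tau}{\tau-s},\qquad h=\hat u+\frac v\tau(\hat u-z). \tag{5}$$

We write $s=\mathsf s(\tau)$ and $v=\mathsf V(\tau)$.

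**Lemma 4** *We have $s<\tau$ and $v\le S_u$. The field $h$ is well defined, $S_{h,N}=0$ and $S_{u-h}=v$. Let $q$ be a centered field which is a function of $z$ and of variables independent of $(u,N)$. If $S_{q,N}=0$, then $S_{u-h,q}=0$. The maps $\mathsf s$ and $\mathsf V$ are nondecreasing.*

Proof: The error $d=u-\hat u$ is orthogonal to every function of $z$. So $s$ is at most the error density of any estimator based on $z$. In particular $\mathsf s$ is nondecreasing. The Wiener filter gives $s\le S_u\tau/(S_u+\tau)$, which proves the first claim.

From $S_{d,z}=0$ and $S_{d,u}=s$ we get $S_{d,N}=-s$ and $S_{\hat u,N}=s$. Hence $r=z-\hat u=d+N$ satisfies $S_r=S_{r,N}=\tau-s$. The field $(v/\tau)r$ has the integrable density $v-s$, and

$$S_{h,N}=s-\frac v\tau(\tau-s)=0.$$

Since $u-h=d+(v/\tau)r$ and $S_{d,r}=0$, we have $S_{u-h}=v$. A field $q$ as in the statement is orthogonal to all translates of $d$ and $N$, and hence of $u-h$.

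Finally, let $z'=z+N'$ with further independent Gaussian noise, and define $h'$ from $z'$. The field $N$ is a convolution of $N+N'$ plus a field independent of $z'$. Thus $S_{h',N}=0$. Taking $q=h-h'$ gives $S_{u-h'}=v+S_{h-h'}\ge v$. □

### 3.2 The nonstationary iteration

For a dispersive family and an even integrable $v\ge0$, define

$$J=\Big\langle\frac{a^2}{1+va^2}\Big\rangle,\qquad W=\frac{a}{(1+va^2)J},\qquad\mathsf N(v)=\frac1J-v. \tag{6}$$

Definition 2 gives $0<\mathsf N(v)\lesssim1+v$, so $\mathsf N(v)$ is integrable. If $v>0$ and $q=(1+va^2)^{-1}$, then

$$\mathsf N(v)=\frac{v\langle q\rangle}{1-\langle q\rangle},\qquad\frac{d\log\mathsf N}{d\log v}=1-\frac{\langle q(1-q)\rangle}{\langle q\rangle(1-\langle q\rangle)}\ge0. \tag{7}$$

Starting from $v_1=S_u$, let

$$\tau_n=\mathsf N(v_n),\qquad s_n=\mathsf s(\tau_n),\qquad v_{n+1}=\mathsf V(\tau_n),\qquad R_n=\int s_n\,d\omega. \tag{8}$$

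Put $\alpha_n=1/v_n$ and $\kappa_n=\langle a^2/(a^2+\alpha_n)\rangle$. These are functions of $\omega$ which do not depend on $L$. Let $\mathbf D_n$ be the denoiser $z\mapsto\hat u$ of (5) for $\tau=\tau_n$. With $h^1=0$, the iteration is

$$\begin{cases}z^n=h^n+\kappa_n^{-1}A^*(AA^*+\alpha_n)^{-1}(g-Ah^n),\\ u^n=\mathbf D_n(z^n),\\ h^{n+1}=u^n+(v_{n+1}/\tau_n)(u^n-z^n).\end{cases} \tag{9}$$

The multiplier in the first line is $W$ from (6) with $v=v_n$. This also defines it where $v_n=0$.

Compared with (2), the Tikhonov step is relaxed, its parameter depends on the frequency, and the next step starts from an extrapolated point.

**Theorem 5** *Let $(a_L)$ be dispersive, for instance the disk family. Let $u$ be an image as in Section 2.1, and fix $n\ge1$.*

(i) *The output $X_L$ of every method of depth at most $n$ satisfies*

$$\liminf_{L\to\infty}\|X_L-u\|^2\ge R_n .$$

(ii) *For every $\eta>0$ there is a method of depth $n$ with $\lim_{L\to\infty}\|X_L-u\|^2\le R_n+\eta$. It consists of $n$ steps of* (9)*, with two changes that do not depend on $L$. The first line is cut off on a small set of frequencies, and the maps $z^k\mapsto u^k,h^{k+1}$ are replaced by Lipschitz functions of finitely many pixels.*

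(iii) *The parameters satisfy $\alpha_1\le\alpha_2\le\cdots$, and $R_n$ is nonincreasing.*

Part (iii) follows from $v_2\le v_1$ and the monotonicity of $\mathsf N$, $\mathsf V$ and $\mathsf s$. Parts (i) and (ii) are proved in Section 5.

## 4 The Wide Blur Limit

We show that a filter splits, in the limit, into two parts. One is a combination of translations. The other has uniformly small entries and turns nonlinear functions of Gaussian fields into new Gaussian fields.

### 4.1 The limit model

General filters need not converge. We therefore fix a free ultrafilter on the positive integers. In Sections 4 and 5, $\lim$ and $o(1)$ refer to it unless stated otherwise.

The uniformly bounded sequences of Borel functions on $\mathbb T^2$ form a commutative $C^*$-algebra. By the Gelfand and Riesz theorems, they are the continuous functions on a compact probability space $\Theta$ with $\int_\Theta\psi=\lim\int\psi_L\,d\omega$. We regard $a=(1+B)\cdot(a_L/(1+B))_L$ as a measurable function on $\Theta$.

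Let $\Lambda\supset\mathbb Z^2$ be the group of sequences $x=(x_L)$ of pixels, where two sequences are identified if they agree on a set in the ultrafilter. The functions $\epsilon_x=(e^{ix_L\cdot\omega})$, $x\in\Lambda$, are orthonormal. Their closed span is $L^2(\mathcal S)$, where $\mathcal S$ is the $\sigma$-field they generate. Define

$$\langle\psi\rangle=\text{the conditional expectation of }\psi\text{ given }\mathcal S,\qquad\psi^\circ=\psi-\langle\psi\rangle.$$

A filter independent of $L$ is $\mathcal S$-measurable. By (3), the new notation agrees with Definition 2 for the filters $\psi(\omega,a_L(\omega))$ with $\psi$ regular.

We need two facts. First, if $\langle\chi\rangle=0$, then the largest Fourier coefficient of $\chi_L$ is $o(1)$. This follows by testing against the sequence of its locations.

Second, $\langle\psi\rangle$ is again represented by a filter. To see this, take uniformly bounded filters $\psi^j$ within $2^{-j-2}$ of it in $L^2(\Theta)$, using Lusin's theorem and symmetrization. Let $k(L)$ be the largest $k\le L$ such that $\|\psi^j_L-\psi_L^{j+1}\|_2<2^{-j}$ for all $j<k$. Then $(\psi_L^{k(L)})$ represents $\langle\psi\rangle$.

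We now define formal *atoms* and *products* recursively.

- $T_\psi\xi_i$ is an atom of order one, for every filter $\psi$.
- If $G_1,\dots,G_m$ are atoms and $m\ge2$, then $P={:}G_1\cdots G_m{:}$ is a product. Its order is the sum of their orders.
- If $P$ is a product and $\langle\chi\rangle=0$, then $T_\chi P$ is an atom of the same order as $P$.

An atom is translated by $x\in\Lambda$ by multiplying its outer filter by $\epsilon_x$. A product is translated by translating its atoms.

In the *limit model*, the atoms form a centered $\Lambda$-stationary Gaussian family, and the products are their Wick products [13]. Spectral densities lie in $L^1(\mathcal S)$ and are defined by $\mathbb EX(x)Y(0)=\int_\Theta\epsilon_xS_{X,Y}$. The seeds are independent and white on $\Lambda$. The covariances of the atoms are prescribed by

$$S_{T_\psi p,\,T_\chi p'}=\langle\psi\bar\chi\rangle\,S_{p,p'}, \tag{10}$$

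where $p$ and $p'$ are seeds or products.

This family exists by induction on the order. Suppose that the atoms of lower order have been constructed, with bounded spectral densities. Their covariances are square summable on $\Lambda$. By Wick's formula, their products have summable covariances, and hence bounded, positive semidefinite spectral density matrices. Therefore (10) is a positive semidefinite rule and extends the family to the next order.

Let $H$ be the space of centered square integrable functions of the atoms. It is the orthogonal sum of the closed span $\Gamma$ of the atoms and the closed span of the products. All its elements have spectral densities, since $\|S_{X,Y}\|_1\le\|X\|\|Y\|$.

For a general filter put

$$T_\psi P=\langle\psi\rangle P+T_{\psi^\circ}P,$$

where the first term is a convolution on $\Lambda$. Then (10) holds for all filters. Finite sums $\sum_jT_{\psi_j}p_j$ are dense in $H$, and

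$$\Big\|\sum_jT_{\psi_j}p_j\Big\|^2=\int_\Theta\sum_{i,j}\psi_i\bar\psi_jS_{p_i,p_j}$$

has a nonnegative integrand. So the rule $T_\psi T_\chi p=T_{\psi\chi}p$ defines an operator on $H$ of norm at most $\|\psi\|_\infty$. For $\mathcal S$-measurable $\psi$, it is the convolution by $\psi$.

Every method can now be run in the limit model. The image is the same function of $\xi_1$, and $\Phi_L$ is replaced by its locally uniform limit $\Phi$.

### 4.2 Convergence to the limit model

For finite $L$ we represent atoms and products by multiple Wiener integrals $I_p$ with respect to the seeds. We use three standard facts [13].

- $\mathbb EI_p(\gamma)I_p(\gamma')$ is the sum of the inner products of $\gamma$ with the $p!$ permutations of $\gamma'$. Integrals of different orders are orthogonal.
- $I_p(\gamma)I_q(\gamma')$ is the sum, over all partial matchings between the variables of $\gamma$ and $\gamma'$, of the integrals of the corresponding contractions.
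- On a finite sum of chaoses, all $L^r$ norms with $2\le r<\infty$ are equivalent.

A function of several discrete variables becomes a matrix when its variables are split into two nonempty groups. Let $\|\cdot\|_*$ be the largest operator norm of these matrices, and let it be zero if there is only one variable.

An *array* is a function $U(x;y_1,\dots,y_p)$, where $x\in\mathbb Z^2$, $p\ge1$, and each $y_i$ indexes a seed and a pixel. Note that $\|U(x;\cdot)\|_2\le\|U\|_*$. Put $(U\odot U')(x;y,y')=U(x;y)U'(x;y')$. The next lemma is related to the graph sum bounds of [18].

**Lemma 6** *Convolution in $x$ by $\psi_L$ increases $\|U\|_*$ by a factor of at most $\|\psi_L\|_\infty$. Moreover, for $c\in\ell^2(\mathbb Z^2)$,*

$$\|U\odot U'\|_*\le\|U\|_*\|U'\|_*,\qquad\Big\|\sum_xc(x)(U\odot U')(x;\cdot)\Big\|_*\le\|c\|_\infty\|U\|_*\|U'\|_*. \tag{11}$$

Proof: The first claim is clear. For (11), split the variables into inputs and outputs, so that $y=(y_{\rm in},y_{\rm out})$ and $y'=(y'_{\rm in},y'_{\rm out})$.

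For the first inequality we may assume that $x$ is an output and that $y_{\rm in}$ is nonempty. The matrix factors as

$$(y_{\rm in},y'_{\rm in})\to(y_{\rm out},x,y'_{\rm in})\to(y_{\rm out},x,y'_{\rm out}).$$

The first factor has norm at most $\|U\|_*$. The second is block diagonal in $x$, and its blocks have norm at most $\|U'(x;\cdot)\|_2$.

For the second inequality, some variable of $U$ and some variable of $U'$ lie in different groups. We may thus assume that $y_{\rm in}$ and $y'_{\rm out}$ are nonempty. The matrix consists of the same first factor, multiplication by $c(x)$, and $U'$ acting from $(x,y'_{\rm in})$ to $y'_{\rm out}$. □

We attach an array to each formal expression. The seed $\xi_i$ has the array $\delta_{y,(i,x)}$, filters act by convolution in $x$, and products are formed with $\odot$. The corresponding field at radius $L$ is $I_p(U(x;\cdot))$, denoted by $G_L$ or $P_L$.

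By Lemma 6, the array of each expression has $\|U\|_*=O(1)$. In particular its spectral density is uniformly bounded. If $\gamma=U(0;\cdot)$ is the kernel of an atom, then (11) and the first fact of Section 4.1 give

$$\|\gamma\|_2=O(1),\qquad\|\gamma\|_*=o(1). \tag{12}$$

Vanishing contractions imply Gaussian limits [20]. We need the following form of this principle.

**Lemma 7** *For atoms $G_1,\dots,G_m$, the vector $(G_{j,L}(0))_j$ converges in law and with all moments to a centered Gaussian vector. The variable $({:}G_1\cdots G_m{:})_L(0)$ differs by $o(1)$ in $L^2$ from the corresponding Wick polynomial, formed with the limiting covariance and evaluated at $(G_{j,L}(0))_j$.*

Proof: Let $G_0$ be another atom, and let $\gamma_j$ be the kernel of $G_j$. Apply the product formula to $\gamma_0$ and $\gamma_1\otimes\cdots\otimes\gamma_m$. Each contraction is a product of two matrices. Its $\ell^2$ norm is at most the operator norm of one times the $\ell^2$ norm of the other. By (12), a nonempty matching contributes $o(1)$ in each of the following cases.

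(i) It uses only some of the variables of $\gamma_0$. The contribution is $O(\|\gamma_0\|_*)$.

(ii) It uses some but not all of the variables of a kernel $\gamma_j$ with $j\ge1$. The contribution is $O(\|\gamma_j\|_*)$.

(iii) It matches all of $\gamma_0$ with two or more whole kernels. Then $\gamma_0$ is tested against a tensor product, and the contribution is $O(\|\gamma_0\|_*)$.

The remaining nonempty matchings pair $\gamma_0$ with exactly one $\gamma_j$. Hence, at radius $L$ and at the origin,

$$G_0\cdot{:}G_1\cdots G_m{:}={:}G_0G_1\cdots G_m{:}+\sum_{j=1}^m\mathbb E[G_0G_j]\;{:}\!\prod_{1\le i\le m,\;i\ne j}\!G_i{:}+o(1)$$

in every $L^r$, $r<\infty$. Here an empty product is $1$, and ${:}G{:}=G$.

This is the recursion that defines the Wick polynomials, so the second claim follows by induction. Since atoms and products are centered, the expectation of every nonconstant Wick monomial tends to zero. Thus all moments converge to the Gaussian moments. □

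**Lemma 8** *For products $P,P'$, the sequence $(S_{P_L,P'_L})$ represents $S_{P,P'}$ on $\Theta$. For atoms $G,G'$, we have $\lim\mathbb EG_L(0)G'_L(0)=\mathbb EG(0)G'(0)$.*

Proof: We use induction on the order. Let $c_L(x)=\mathbb EP_L(x)P'_L(0)$, and let $U$ be the array of $P_L$.

For finitely supported $\beta$, the number $\sum_x\beta(x)c_L(x)$ is a bounded number of inner products of $\sum_x\beta(x)U(x;\cdot)$ with permutations of the kernel of $P'_L$. That kernel is a tensor product. So (11) bounds each inner product by $C\|\beta\|_\infty$. Therefore

$$\sum_x|c_L(x)|\le C\quad\text{for all }L.$$

After the $k$ largest entries of $c_L$ are removed, the remainder has $\ell^2$ norm at most $C/\sqrt k$. Thus $(S_{P_L,P'_L})$ lies in the closed span of the $\epsilon_x$. Its coefficients are the limits of $c_L(x_L)$ for $x\in\Lambda$. Translates of atoms are atoms. So by Lemma 7 and the induction hypothesis, these limits are the covariances of the limit model. This proves the first claim.

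For $G=T_\psi p$ and $G'=T_\chi p'$, it follows that

$$\lim\mathbb EG_L(0)G'_L(0)=\int_\Theta\psi\bar\chi S_{p,p'}=\int_\Theta\langle\psi\bar\chi\rangle S_{p,p'},$$

in agreement with (10). If $p$ or $p'$ is a seed, this identity is immediate, which starts the induction. □

**Theorem 9** *Let $X_L$ be the output of a method, and let $X$ be its output in the limit model. Then $\lim\|X_L-u\|=\|X-u\|$. Suppose in addition that $(a_L)$ is dispersive, all filters have the form $\psi(\omega,a_L(\omega))$ with $\psi$ regular, and the maps $\Phi_L$ converge pointwise as $L\to\infty$. Then the limit exists in the ordinary sense.*

Proof: A finite linear combination $F$ of the constant $1$ and terms $T_\psi p$ has a value $F_L$ at radius $L$ and a value $F_\infty$ in the limit model. Write $X_L\to X$ if for every $\eta>0$ there is such an $F$ with

$$\lim\|X_L-F_L\|\le\eta,\qquad\|X-F_\infty\|\le\eta .$$

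By the chaos expansion, a field independent of $L$ converges to the same function of the seeds. Filters preserve convergence, since they are uniformly bounded and map such combinations to such combinations.

In $T_\psi P=\langle\psi\rangle P+T_{\psi^\circ}P$ we can approximate $\langle\psi\rangle$ in $L^2(\Theta)$ by a finite combination of the $\epsilon_x$. The error is small in both models, because the spectral densities of $P_L$ and $P$ are bounded. So $F$ may be taken to be a combination of $1$, atoms and products. By Lemmas 7 and 8, there are then a vector $G$ of atoms and a polynomial $Q$ such that

$$F_\infty=Q(G),\qquad F_L=Q(G_L)+o(1),$$

and $G_L$ converges to $G$ in law and with all moments. Hence $X_L\to X$ implies $\lim\|X_L\|=\|X\|$.

Consider now a pointwise map. By the Lipschitz bound, we may replace its arguments by polynomials $Q_j(G_L)$. Polynomials are dense in $L^2$ of a Gaussian measure. So there is a polynomial $Q$ with

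$$\|\Phi(Q_1(G),\dots,Q_k(G))-Q(G)\|\le\eta .$$

Convergence in law and the moment bounds give the same inequality in the limit for $\Phi_L$ and $G_L$. The Wick expansion of $Q(G)$ is a combination $F$ with $F_L=Q(G_L)+o(1)$. Thus pointwise maps preserve convergence, and $X_L-u\to X-u$.

The filters $\psi(\omega,a_L)$ are closed under products, conjugation and $\langle\cdot\rangle$, and they include the translations by $\mathbb Z^2$. Under the additional hypotheses, the method therefore stays in the part of the limit model built from these filters. By (10), the law of that part depends only on the measures $\nu_\omega$. So the limit is the same for all ultrafilters. □

For the disk family this applies to any fixed number of steps of NITTA and NMLBA, with fixed thresholds and fixed scaled parameters. Their errors converge, and the limit model gives their values.

## 5 Optimality of the Nonstationary Iteration

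We work in the limit model. Let $\mathcal G$ consist of the elements of $\Gamma$ that are orthogonal to all translates of $\xi_1,\xi_2,\dots$, and let $\mathcal P=H\ominus\mathcal G$. The construction gives the following properties.

- $\mathcal G$ is a Gaussian space, independent of $u$ and the auxiliary seeds. Also $u\in\mathcal P$.
- $T_\psi e\in\mathcal G$ for every filter $\psi$. If $p\in\mathcal P$ and $\langle\chi\rangle=0$, then $T_\chi p\in\mathcal G$.
- Formula (10) holds for all $p,p'\in\mathcal P\cup\{e\}$, by linearity and continuity.

Lemma 4 holds on $\Lambda$ with the same proof. If $\tau$ is a function of $\omega$ alone, then $(u,N)$ is independent across the cosets of $\mathbb Z^2$ in $\Lambda$. The denoiser, $\mathsf s(\tau)$ and $\mathsf V(\tau)$ are then the same as on $\mathbb Z^2$.

The first lemma shows that one Tikhonov step reduces deblurring to denoising.

**Lemma 10** *Let $h\in\mathcal P$, and suppose that $v=S_{u-h}$ is a function of $\omega$. Let $W$ and $\tau=\mathsf N(v)$ be as in* (6)*. For a data filter $\psi$ put*

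$$N_\psi=T_{(\psi a)^\circ}(u-h)+T_\psi e\in\mathcal G,$$

*so that*

$$T_\psi g=\langle\psi a\rangle u+N_\psi+T_{(\psi a)^\circ}h. \tag{13}$$

*Let $E_j=\{B+v\le j\}$ and $W_j=1_{E_j}W$. Then $1_{E_j}h+T_{W_j}(g-Ah)$ converges in $L^2$ to $z=u+N$, where $N=\lim_jN_{W_j}\in\mathcal G$ satisfies*

$$S_N=\tau,\qquad S_{N_\psi,N}=\langle\psi a\rangle\tau. \tag{14}$$

Proof: Each $W_j$ is a data filter, and $\langle W_ja\rangle=1_{E_j}$. By (13), the field in question equals $1_{E_j}u+N_{W_j}$. Formula (10) gives

$$S_{N_\psi,N_\chi}=\langle\psi\bar\chi(1+va^2)\rangle-v\langle\psi a\rangle\overline{\langle\chi a\rangle}. \tag{15}$$

For $\chi=W_j$ this equals $1_{E_j}\langle\psi a\rangle(1/J-v)=1_{E_j}\langle\psi a\rangle\tau$. Since $\tau$ is integrable, the $N_{W_j}$ form a Cauchy sequence, and (14) follows. □

Formula (15) also gives the price of a wrong parameter or preconditioner. If $\langle\psi a\rangle=1$, then

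$$S_{N_\psi}=\tau+\langle|\psi-W|^2(1+va^2)\rangle .$$

Next we describe everything that can be computed at depth $k$. Let $Z_0=\{0\}$. Given $Z_k$, define:

- $\mathcal F_k$, the $\sigma$-field generated by $Z_k$ and the auxiliary seeds;
- $H_k$, the centered part of $L^2(\mathcal F_k)$, and $\mathcal Q_k=H_k\cap\mathcal P$;
- $Z_{k+1}$, the linear span of all $T_\psi g$ and all $T_\chi q$ with $\langle\chi\rangle=0$ and $q\in\mathcal Q_k$.

These spaces are translation invariant and increase with $k$.

**Lemma 11** *Every field of depth at most $k$ is $\mathcal F_k$-measurable.*

Proof: Pointwise maps and convolutions on $\Lambda$ preserve $\mathcal F_k$-measurability, and $T_\psi g\in Z_1$. It remains to show that $T_\psi H_k\subset H_{k+1}$.

Each element of $Z_k$ is a convolution of $u$ plus an element of $\mathcal G$. Let $X=\varphi(z_1,\dots,z_r,\zeta)$, where $z_i\in Z_k$, $\zeta$ consists of finitely many values of auxiliary seeds, and $\varphi$ is smooth with bounded gradient. Gaussian integration by parts in $\mathcal G$ shows that

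$$X-\mathbb EX-\sum_i\mathbb E[\partial_i\varphi]\,z_i$$

is orthogonal to $\mathcal G$. So it lies in $\mathcal Q_k$. Hence $Z_k+\mathcal Q_k$ is dense in $H_k$.

For $q\in\mathcal Q_k$ we have $T_\psi q=\langle\psi\rangle q+T_{\psi^\circ}q\in H_{k+1}$. The generators of $Z_k$ are covered by this and by $T_\psi T_\chi=T_{\psi\chi}$. Since $T_\psi$ is bounded, the claim follows. □

Proof of Theorem 5: We prove by induction that $h^k$ is the orthogonal projection of $u$ onto $\mathcal Q_{k-1}$, and that $S_{u-h^k}=v_k$. This holds for $h^1=0$, because $u$ is independent of the auxiliary seeds.

Assume the claim for $k$. Lemma 10 gives $z^k=u+N$ with $S_N=\tau_k$. By (13), $z^k$ is a limit of elements of $Z_k$, so it is $\mathcal F_k$-measurable.

Let $\mathcal G'$ consist of the elements of $\mathcal G$ that are orthogonal to all translates of $N$. If $q\in\mathcal Q_{k-1}$, then $S_{q,u-h^k}=S_{q,e}=0$. By (10), $T_\chi q\in\mathcal G'$ whenever $\langle\chi\rangle=0$. By (13) and (14), we also have

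$$T_\psi g-\langle\psi a\rangle z^k=\big(N_\psi-\langle\psi a\rangle N\big)+T_{(\psi a)^\circ}h^k\in\mathcal G'.$$

Thus $\mathcal F_k$ is contained in the $\sigma$-field generated by $z^k$, $\mathcal G'$ and the auxiliary seeds. The last two are jointly independent of $(u,N)$. Therefore

$$\mathbb E[u\mid\mathcal F_k]=\mathbb E[u\mid z^k]=u^k,\qquad\|u-u^k\|^2=R_k. \tag{16}$$

By Lemma 4, $h^{k+1}$ is a function of $z^k$ which is orthogonal to the translates of $N$. It is also independent of $\mathcal G'$, so it lies in $\mathcal Q_k$. The same lemma shows that $u-h^{k+1}$ is orthogonal to $\mathcal Q_k$ and has the spectral density $v_{k+1}$. This completes the induction.

Lemma 11, Theorem 9 and (16) show that $\lim\|X_L-u\|^2\ge R_n$ along every ultrafilter. This proves (i).

For (ii), consider the methods described in the statement. Suppose that $h^k$ is an $L^2$ limit of fields computed by $k-1$ steps of such methods in the limit model. By Lemma 10 and the boundedness of filters, $z^k$ is a limit of fields obtained with one more truncated Tikhonov step.

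The fields $u^k$ and $h^{k+1}$ are square integrable functions of $(z^k(x))_{x\in\mathbb Z^2}$. They are therefore limits of Lipschitz functions of finitely many of these values, and also of the values of approximations to $z^k$. By induction, $u^n$ can be approximated as closely as we wish. These methods satisfy the additional hypotheses of Theorem 9, so their errors converge in the ordinary sense. □

## 6 Results for Sparse and Framelet Images

In this section $(a_L)$ is the disk family.

**Lemma 12** *With absolute constants, $\mathsf N(v)\asymp b_0^{-2}+\sqrt v/b_0$. There is an absolute constant $\theta\in(0,1)$ such that $\mathsf N(tv)\le t^\theta\mathsf N(v)$ for all $t\ge1$.*

Proof: By continuity we may assume that $v>0$. Let $\beta=\sqrt v\,b_0$, and let $q$ be as in (7). If $\beta\le1$, then $q\asymp1$ and $1-\langle q\rangle\asymp\beta^2$. If $\beta\ge1$, the density bounds of Lemma 3 give

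$$\langle q\rangle\asymp\langle q(1-q)\rangle\asymp1/\beta,\qquad1-\langle q\rangle\asymp1 .$$

In both cases $\langle q(1-q)\rangle\gtrsim\langle q\rangle(1-\langle q\rangle)$. The two claims now follow from (7). □

### 6.1 Sparse images

**Theorem 13** *Let $u(x)=\pi(x)\zeta(x)$, where the $\pi(x)$ are Bernoulli variables with mean $\rho\in(0,1)$, the $\zeta(x)$ are standard Gaussian, and all are independent. For all $n\ge1$ and $0<\sigma\le1$,*

$$R_n\asymp\sigma^{2-2^{1-n}},\qquad\alpha_{n+1}(\omega)\asymp\sigma^{-2+2^{1-n}}\quad\text{for }|\omega|\ge1,$$

*with constants depending only on $\rho$.*

Proof: Let $e_n=2-2^{1-n}$, so that $e_0=0$ and $e_n=1+e_{n-1}/2$.

We begin with the upper bound. Suppose that the noise in (5) is white with variance $\tau$. By Stein's formula, soft thresholding at $t\sqrt\tau$ has risk at most

$$\tau\big(1+t^2-2(1-\rho)\mathbb P(|\zeta|<t)\big).$$

For a small fixed $t$ this is at most $(1-c)\tau$, with $c=c(\rho)>0$. The error of the conditional mean is white, so $\mathsf s(\tau)\le(1-c)\tau$ and $\mathsf V(\tau)\le\tau/c$.

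Let $M_0=1$ and $M_n=\operatorname{ess\,sup}\tau_n$. By monotonicity, $v_n\lesssim M_{n-1}$. Lemma 12 gives $M_n\lesssim\sigma^2+\sigma\sqrt{M_{n-1}}$. By induction, $M_n\lesssim\sigma^{e_n}$ uniformly in $n$. Thus $R_n\lesssim\sigma^{e_n}$ and $\alpha_{n+1}\gtrsim\sigma^{-e_n}$.

For the lower bound, suppose that $M'=1+\int|\omega|^2/\tau$ is finite. Let $\ell$ be a coordinate vector, and let $\nabla X(x)=X(x)-X(x+\ell)$. Its symbol is $\delta=1-e^{i\ell\cdot\omega}$. Then $N'=(\delta/\tau)N$ is a field of variance $O(M')$. Put

$$Y(x)=\pi(x)\pi(x+\ell)\big(\nabla u(x)-N'(x)\big).$$

Conditionally on $\pi$, Gaussian integration by parts shows that the two terms of $Y$ have the same covariance with any smooth function of finitely many values of $z$. So $Y$ is orthogonal to all functions of $z$, and

$$\rho^4|\delta|^2=|S_{u,Y}|^2=|S_{u-\hat u,Y}|^2\le s\,S_Y .$$

The field $Y+\rho^2N'$ is uncorrelated with $N'$. Its variance is $O(M')$, and its covariance vanishes except at the lags $0,\pm\ell$. Hence $S_Y\le\rho^4|\delta|^2/\tau+CM'$. Choosing the better of the two directions $\ell$, we obtain

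$$\frac1{\mathsf V(\tau)}=\frac1s-\frac1\tau\lesssim\frac{M'}{|\omega|^2}.$$

Let $M'_0=1$, and let $M'_n$ be the value of $M'$ for $\tau_n$. Then $\alpha_n\lesssim M'_{n-1}/|\omega|^2$ for $n\ge1$, and Lemma 12 gives

$$\frac1{\tau_n}\lesssim b_0\sqrt{\alpha_n}\lesssim\sigma^{-1}|\omega|^{-5/2}\sqrt{M'_{n-1}}.$$

So $M'_n\lesssim\sigma^{-1}\sqrt{M'_{n-1}}$, and $M'_n\lesssim\sigma^{-e_n}$ uniformly in $n$. For $|\omega|\ge1$ it follows that $1/s_n=1/\tau_n+\alpha_{n+1}\lesssim\sigma^{-e_n}$. This gives the remaining bounds. □

As $\sigma\to0$, the depth that is necessary and sufficient for a limiting error of order $\sigma^2$ is therefore $\log_2\log(1/\sigma)+O(1)$.

### 6.2 Framelet images

**Assumption 1** *The image is $u=D^Tf+w=\sum_{j=1}^rd_jf_j+w$, where the $d_j$ are bounded multipliers. The variables $f_j(x)$ are independent and centered. They have densities proportional to $e^{-V_j}$, where $V_j:\mathbb R\to\mathbb R$ is convex and $\mathcal I_j=\mathbb EV_j'(f_j)^2<\infty$. The background $w$ is an independent centered Gaussian field. Its spectral density is bounded, and is bounded away from zero near $\omega=0$.*

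An example is a framelet expansion with Laplace high-pass coefficients and Gaussian low-pass coefficients. Put $C_0=\max_j\mathcal I_j\operatorname{Var}f_j\ge1$. For Laplace coefficients, $C_0=2$.

**Theorem 14** *Let Assumption 1 hold, let $R_\infty=\lim_nR_n$, and let $\theta$ be the absolute constant of Lemma 12. For every $\sigma>0$,*

$$\lim_{L\to\infty}\|u-\mathbb E[u\mid g]\|^2=R_\infty,\qquad R_\infty\le R_n\le C_0^{\,\theta^n}R_\infty .$$

Proof: We first show that the Bayes estimator can be approximated by methods, uniformly in $L$. We then prove the rate.

*Step 1: a Gibbs sampler.* We use the data augmentation of [8]. The multipliers $c_L=a_L(1+a_L^2S_w)^{-1/2}$ are uniformly bounded, because $B$ is bounded away from the origin and $S_w$ is bounded below near it. The data $g$ are equivalent to

$$y=(1+a_L^2S_w)^{-1/2}g=\tilde Kf+e',\qquad\tilde K=c_LD^T,$$

where $e'$ is white Gaussian noise independent of $f$. Choose $\delta>0$ such that $\delta\|\tilde K\|^2\le1$ for all $L$.

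Let $F_j(t,\cdot)$ be the increasing map that carries the standard Gaussian law to the law with density proportional to $\exp(-V_j(\phi)-(\phi-t)^2/2\delta)$. With fresh white noises $\zeta,\zeta'$, consider the update

$$t=f+\delta\tilde K^*(y-\tilde Kf)+\sqrt\delta\,(I-\delta\tilde K^*\tilde K)^{1/2}\zeta,\qquad f'_j(x)=F_j(t_j(x),\zeta'_j(x)). \tag{17}$$

For the true $f$, the fields $t-f$ and $y-\tilde Kt$ are jointly Gaussian and independent of $f$. The first has covariance $\delta I$, and their cross covariance is $\delta\tilde K-\delta\tilde K=0$. So, given $(t,y)$, the $f_j(x)$ are independent with the densities just described. Hence $(f',y)$ has the same law as $(f,y)$.

These densities have increasing likelihood ratios in $t$, so $F_j$ increases in $t$. The variable $F_j(t,\zeta')-t$ has density proportional to $\exp(-V_j(t+\phi)-\phi^2/2\delta)$. For $t'>t$, the function $V_j(t'+\phi)-V_j(t+\phi)$ is nondecreasing and nonconstant in $\phi$. Therefore $t-F_j(t,\zeta')$ is strictly increasing in $t$, and $F_j$ is $1$-Lipschitz in $t$.

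The map $F_j$ is $\sqrt\delta$-Lipschitz in $\zeta'$. Indeed, this holds for the monotone map from a standard Gaussian to any $\delta^{-1}$-strongly log-concave law [2]. By compactness, for all $M,\eta>0$ there is $c>0$ such that

$$|t-t'|^2-|F_j(t,\zeta')-F_j(t',\zeta')|^2\ge c\quad\text{if }|t|,|\zeta'|\le M\text{ and }|t-t'|\ge\eta. \tag{18}$$

*Step 2: the Bayes risk.* Run (17) twice with the same noises, starting from $f^0=f$ and from $\tilde f^0=0$. Finitely many steps of the second chain form a method. The first map in (17) is nonexpansive, so

$$\sum_{k=1}^{k_0}\big(\|t^k-\tilde t^k\|^2-\|f^k-\tilde f^k\|^2\big)\le\|f\|^2 .$$

For some $k=k(L)\le k_0$, the corresponding term is at most $\|f\|^2/k_0$. The law of $t^k(0)$ depends on neither $k$ nor $L$. By (18), $f^k(0)-\tilde f^k(0)$ tends to zero in probability as $k_0\to\infty$, uniformly in $L$.

Fix $\eta>0$, and clip $\tilde f^{k(L)}$ to $[-M,M]$. Since $f^k$ has the law of $f$, we can choose $M$ and then $k_0$ so that the result is within $\eta$ of $f^{k(L)}$ in $L^2$ for all $L$. Its conditional mean given $y$ is then within $\eta$ of $\hat f=\mathbb E[f\mid y]$. The average of sufficiently many independent runs is within $2\eta$ of $\hat f$. Selecting the index $k(L)$ is an operation of type (iv). Finally,

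$$\mathbb E[u\mid g]=D^T\hat f+\frac{a_LS_w}{1+a_L^2S_w}(g-AD^T\hat f),$$

and the multiplier here is a data filter.

Thus a single method approximates $\mathbb E[u\mid g]$ within $O(\eta)$ for all $L$. By Theorem 5(i), the lower limit of the Bayes risk is at least $R_\infty$. By Theorem 5(ii), its upper limit is at most $R_\infty$.

*Step 3: scaling the noise.* We claim that

$$\mathsf s(t\tau)\le t\,\mathsf s(\tau),\qquad\mathsf V(t\tau)\le t\,\mathsf V(\tau)\qquad(t\ge1). \tag{19}$$

Let $X$ be a log-concave random vector, and let $\zeta$ be an independent standard Gaussian vector. Let $\Sigma_\lambda$ be the conditional covariance of $X$ given $X+\lambda^{-1/2}\zeta$. Then $\Sigma_\lambda\le\lambda^{-1}I$ by [1], and $\frac d{d\lambda}\mathbb E\Sigma_\lambda=-\mathbb E\Sigma_\lambda^2$ by [21]. So $\lambda\mathbb E\Sigma_\lambda$ is nondecreasing in $\lambda$.

Take a bounded multiplier $\varphi_1$ of norm one in $L^2(\tau\,d\omega)$. Extend it to an orthonormal sequence $(\varphi_i)$ by applying Gram–Schmidt to the functions $e^{ix\cdot\omega}$. The vectors $X=((\varphi_iu)(0))_{i\le k}$ are log-concave, since they are limits of linear images of log-concave product measures.

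Apply the preceding fact to the first coordinate, and let $k\to\infty$. By martingale convergence, $\lambda\int|\varphi_1|^2\mathsf s(\tau/\lambda)$ is nondecreasing in $\lambda$. Since $\varphi_1$ is arbitrary, the first inequality in (19) follows. The second follows because $v/\tau$ is an increasing function of $s/\tau$.

*Step 4: the rate.* Put

$$Y=\sum_j\mathcal I_j^{-1}d_jV_j'(f_j)+w,\qquad\underline v=\sum_j\frac{|d_j|^2}{\mathcal I_j}+S_w\ge\frac{S_u}{C_0}.$$

Then $S_Y=S_{u,Y}=\underline v$. In the setting of (5), integration by parts gives $\tau S_{X,Y}=\underline v\,S_{X,N}$ for centered smooth functions $X$ of finitely many values of $z$. By density, this holds for all centered square integrable functions of $z$.

Taking $X=h$ gives $S_{h,Y}=0$. Hence $\underline v^2=|S_{u-h,Y}|^2\le v\underline v$, so $\mathsf V(\tau)\ge\underline v$ for every $\tau$. In particular, $v_1\le C_0v_{1+k}$ for all $k\ge0$.

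Suppose that $v_n\le tv_{n+k}$ with $t\ge1$. Lemma 12, (19) and monotonicity give

$$\tau_n\le t^\theta\tau_{n+k},\qquad s_n\le t^\theta s_{n+k},\qquad v_{n+1}\le t^\theta v_{n+k+1}.$$

By induction, $s_n\le C_0^{\,\theta^n}s_{n+k}$. We integrate and let $k\to\infty$. □

For Laplace coefficients, $R_n$ is thus within $3.02\,\theta^n$ dB of the limiting Bayes risk, at every noise level.

## 7 Conclusions

For stationary random images under a wide out-of-focus blur, nonstationary iterated Tikhonov steps alternated with denoising are asymptotically optimal at each fixed depth, among the methods of Definition 1. In scaled units, the best parameter is the reciprocal of the spectral density of the current error $u-h^n$. It is nondecreasing in $n$, in contrast with the geometric choice in [12]. Nondecreasing sequences were considered for the linear method in [5].

The results concern infinite images and the limit $L\to\infty$. We give no error bound at a fixed radius and report no numerical experiments. The optimal denoiser depends on the law of the image, and we do not bound the size of the window needed to approximate it. Lemma 3 uses the curvature of the phases $|\omega^m|$ and does not cover motion blur. Outside Assumption 1, we have shown that $R_\infty$ is the least limiting error of methods of bounded size, but not that it equals the limiting Bayes risk.
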